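# Linear-Size MIP Relaxations of the Conical Surface with Nearly the Fewest Integer Variables in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The folding relaxation of $x_0=\sqrt{x_1^2+x_2^2}$ has the least possible inner error for its number of disjunctions, and its size is linear in that number. We ask whether both features survive for $x_0=\|x\|_2$ with $x\in\mathbb R^n$. For $n\ge2$ and $0<\varepsilon<1$, let $b=\frac{n-1}{2}\log_2\frac1{2\varepsilon-\varepsilon^2}$. We show that every mixed integer convex relaxation with relative error $\varepsilon$ needs more than $b$ integer variables, and that there is a relaxation with $b+O(\log(n+b))$ binary disjunctions and $O(n+b)$ variables and linear constraints. It is a MILP when $x_0$ is bounded. The construction is probabilistic and has dense real coefficients. The usual tower of three-dimensional relaxations with equal angles is not optimal: with $v$ disjunctions, its error is at least $\pi^2-o(1)$ times ours as $n\to\infty$, if $v/n\to\infty$ and $\log v=o(n)$. Finally, for a fixed tolerance, we determine up to $O(\sqrt n\log n)$ the number of integer variables needed to relax $y\le x^TQx$ over the unit ball, where $0\preceq Q\preceq I$.

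# Chapter 1. Introduction

## 1.1 Literature Review

### 1.1.1 Relaxations of Conical Surfaces

Ben-Tal and Nemirovski [4] approximate the three-dimensional Lorentz cone by a short sequence of rotations and reflections, an idea that Kaibel and Pashkovich [12] extended to other polytopes. If each reflection is imposed as a disjunction, one obtains a relaxation of the nonconvex surface of the cone. This was done by Dong and Luo [7] and by Gomez Abejon [9]. Related formulations exist for the parabola [3] and the annulus [10].

In [9] it is shown that $v$ folds give the inner error $1-\cos(\pi/2^v)$ with $O(v)$ variables and constraints, and that no set defined by $v$ binary disjunctions does better. For higher dimensions, that work proposes to decompose the norm into three-dimensional constraints, following [4], and to relax each one separately. We call this a *tower*. The optimality proof does not extend to towers, which leaves a natural question: *in dimension $n$, can a formulation of linear size be essentially as accurate as any formulation with the same number of integer variables?*

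### 1.1.2 Coverings of the Sphere

Without a restriction on size, this is a question about covering a sphere with caps. Rogers [14] showed that the volume bound for such coverings is tight up to a polynomial factor in $n$. The resulting exponent is Shannon's rate–distortion function for a Gaussian source [15]. However, a formulation that lists the caps has exponential size.

Structured codes have shorter descriptions. Sparse regression codes [17] approach the Shannon limit with dictionaries of polynomial size. Coverings can also be built by repeated random doubling, as in [6]. On the sphere, doubling lets each binary variable switch a random rotation, at a cost of order $n$ constraints per variable. We are not aware of an earlier formulation of linear size that attains even the leading term of the volume bound for fixed $\varepsilon$ and growing $n$.

We borrow four tools. Alternating random sign changes with orthogonal maps is familiar from dimension reduction [1]. Hash functions with circuits of linear size are due to Ishai, Kushilevitz, Ostrovsky and Sahai [11]. The correlation inequality in Section 3.3 comes from [2, 5], and the lower bounds use the midpoint argument of Lubin, Vielma and Zadik [13].

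## 1.2 Contributions

For $n\ge2$ and $0<\varepsilon<1$ we write
$$\rho=2\varepsilon-\varepsilon^2,\qquad b=\tfrac{n-1}{2}\log_2(1/\rho).$$
Constants in $O(\cdot)$ are absolute, except in Chapter 4.

1. We prove that $x_0=\|x\|$ has a relaxation with error $\varepsilon$, $b+O(\log(n+b))$ disjunctions, and $O(n+b)$ variables and linear constraints (Theorem 3.2). It is a MILP if $x_0$ is bounded.

2. Every relaxation needs at least $\max\{b+1,\log_2(n+1)\}$ integer variables, even with general integers and arbitrary convex constraints (Theorem 3.6). Our size is also optimal up to a constant factor.

3. For $\varepsilon\le1/4$, a tower with equal angles needs at least $b+(n-1)(\log_2\pi-O(\varepsilon))-\frac12\log_2 n$ disjunctions, whatever its tree and its depths (Theorem 3.7).

4. For $0\preceq Q\preceq I$ and a fixed additive error $\tau\in(0,1)$, relaxing $y\le x^TQx$ over the unit ball takes $\frac12\sum_{\lambda_i>\tau}\log_2(\lambda_i/\tau)+O(\sqrt n\log n)$ integer variables, where the $\lambda_i$ are the eigenvalues of $Q$. A MILP of size $O(n)$ attains this (Theorem 4.1).

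The construction separates the number of folds from the number of disjunctions. We use a constant factor more reflections than binary variables, and let a small circuit decide which reflections are applied.

## 1.3 Outline

Chapter 2 collects definitions and known results. Chapter 3 gives the construction, the lower bounds and the comparison with towers. Chapter 4 treats quadratic constraints, and Chapter 5 discusses limitations and open questions.

# Chapter 2. Preliminaries

## 2.1 Relaxations and Formulations

Let $S_n=\{(x,x_0)\in\mathbb R^n\times\mathbb R: x_0=\|x\|\}$, where the norm is Euclidean.

**Definition 2.1.** A set $X\supseteq S_n$ is an *$\varepsilon$-relaxation* of $S_n$ if every $(x,x_0)\in X$ satisfies
$$(1-\varepsilon)x_0\le\|x\|\le(1+\varepsilon)x_0.\tag{2.1}$$
The same definition applies to $S_n\cap\{x_0\le K\}$ for $K>0$.

As in [9], a formulation with $v$ *disjunctions* presents $X$ as a projection of $\bigcap_{i=1}^v(Q_i^0\cup Q_i^1)$, where the $Q_i^j$ are polyhedra. Constraints common to all of them are counted once. A *mixed integer convex* formulation with $v$ integer variables presents $X$ as a projection of $M\cap(\mathbb R^p\times\mathbb Z^v)$, where $M$ is convex.

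**Remark 2.2.** In both cases, $X$ splits into at most $2^v$ classes such that the midpoint of two points in the same class belongs to $X$. For disjunctions, classify points by the terms they satisfy. For integer variables, choose a lift of each point and classify by the parities of its integer coordinates [13].

The convex side of (2.1) needs no integer variables.

**Theorem 2.3 (Ben-Tal and Nemirovski [4]).** For $0<\varepsilon\le1$ there is a cone $\Pi_\varepsilon$, given by $O(n\log(2/\varepsilon))$ variables and linear constraints, with $\{\|x\|\le x_0\}\subseteq\Pi_\varepsilon\subseteq\{\|x\|\le(1+\varepsilon)x_0\}$.

Since $\rho\le2\varepsilon$, this size is $O(n+b)$.

## 2.2 Spherical Caps and Harmonics

Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^n$. A cap of angular radius $\theta\le\pi/2$ has measure
$$\mu(\theta)=\int_0^\theta\sin^{n-2}t\,dt\Big/\int_0^\pi\sin^{n-2}t\,dt.$$
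The substitution $\sin t=w\sin\theta$ turns the numerator into $\sin^{n-1}\theta\int_0^1w^{n-2}(1-w^2\sin^2\theta)^{-1/2}dw$. This last integral is at least $1/n$ and at most half the denominator, and the denominator is at most $\pi$.

From now on $\cos\theta=1-\varepsilon$, so that $\sin^{n-1}\theta=2^{-b}$. We obtain
$$\frac{2^{-b}}{\pi n}\le\mu(\theta)\le2^{-b-1},\qquad \mu(\lambda\theta)\ge\lambda^{n-1}\mu(\theta)\quad(0<\lambda\le1),\tag{2.2}$$
where the last inequality follows from $\sin\lambda t\ge\lambda\sin t$.

We use the following standard facts about spherical harmonics for $n\ge3$ (see [16]). The space $L^2(\sigma)$ is the orthogonal sum of the spaces $H_\ell$ of harmonic homogeneous polynomials of degree $\ell$. Each $H_\ell$ is irreducible under the orthogonal group. The homogeneous polynomials of degree $\ell$ are the direct sum of $H_\ell$ and $\|x\|^2$ times those of degree $\ell-2$. With $m=n-2$, it follows that $d_\ell=\dim H_\ell$ satisfies
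$$\binom{\ell+m}{\ell}\le d_\ell\le2\binom{\ell+m}{\ell}.\tag{2.3}$$
Any orthonormal basis $(Y_k)$ of $H_\ell$ has $\sum_kY_k^2=d_\ell$ on $\mathbb S$.

## 2.3 Hash Functions

Our Boolean circuits consist of NOT gates and AND gates with two inputs.

**Theorem 2.4 (Ishai, Kushilevitz, Ostrovsky and Sahai [11]).** For every $N$ there is a random map $h:\{0,1\}^N\to\{0,1\}^N$, always computable by a circuit with $O(N)$ gates, such that $h(z)$ and $h(z')$ are independent and uniform whenever $z\ne z'$.

By padding the input and truncating the output, the same holds for maps $\{0,1\}^v\to\{0,1\}^N$, with $O(v+N)$ gates.

# Chapter 3. Folding Constructions

## 3.1 Conical Surface Constraints in Dimension $n$

A *folding scheme* consists of orthogonal matrices $A_0,\dots,A_k$ and a circuit with inputs $z\in\{0,1\}^v$ and outputs $s_{j,i}(z)$, for $1\le j\le k$ and $1\le i\le n$. It defines the orthogonal maps
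$$g(z)=A_kD_k(z)A_{k-1}\cdots A_1D_1(z)A_0,\qquad D_j(z)=\operatorname{diag}\big((-1)^{s_{j,i}(z)}\big)_{i=1}^n.$$
Each *layer* $D_j$ reflects in some of $n$ mutually orthogonal mirrors. The *size* of the scheme is $v+kn$ plus the number of gates.

We introduce a continuous variable $t_w$ for every wire $w$ of the circuit, and write $t_{j,i}$ for the variable of the output $s_{j,i}$. With vectors $\xi_j,\eta_j\in\mathbb R^n$, the formulation is

$$
\begin{aligned}
&\text{(a)}\begin{cases}
\xi_0=A_0x,\quad x_0\ge0\\
t_w=0\ \text{ or }\ t_w=x_0&\text{if $w$ is an input}\\
t_w=x_0-t_{w'}&\text{if }w=\neg w'\\
\max\{0,t_{w'}+t_{w''}-x_0\}\le t_w\le\min\{t_{w'},t_{w''}\}&\text{if }w=w'\wedge w''
\end{cases}\\
&\text{(b)}\begin{cases}
|\eta_{j,i}-\xi_{j-1,i}|\le2t_{j,i}\\
|\eta_{j,i}+\xi_{j-1,i}|\le2(x_0-t_{j,i})\\
\xi_j=A_j\eta_j
\end{cases}\qquad 1\le j\le k,\ 1\le i\le n\\
&\text{(c)}\begin{cases}
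\xi_{k,1}\ge(1-\varepsilon)x_0\\
(x,x_0)\in\Pi_\varepsilon
\end{cases}
\end{aligned}\tag{3.1}
$$

Only the $v$ inputs carry disjunctions. Every other condition is a set of linear constraints.

**Theorem 3.1.** Suppose that for every $x\in\mathbb S$ there is a $z$ with $(g(z)x)_1\ge1-\varepsilon$. Then the projection of (3.1) onto $(x,x_0)$ is an $\varepsilon$-relaxation of $S_n$.

**Proof.** A choice of terms in the disjunctions determines $z\in\{0,1\}^v$. By induction along the circuit, (a) then says that $t_w$ is $x_0$ times the value of the wire $w$ on input $z$.

If $s_{j,i}(z)=0$, the first inequality in (b) forces $\eta_{j,i}=\xi_{j-1,i}$. If $s_{j,i}(z)=1$, the second forces $\eta_{j,i}=-\xi_{j-1,i}$. In either case the other inequality reads $|\xi_{j-1,i}|\le x_0$. Hence $\xi_k=g(z)x$, and (c) gives
$$(1-\varepsilon)x_0\le\|\xi_k\|=\|x\|\le(1+\varepsilon)x_0.$$

Conversely, let $\|x\|=x_0$. By hypothesis and scaling, some $z$ has $(g(z)x)_1\ge(1-\varepsilon)x_0$. Define the other variables from this $z$ as above. Every $\xi_j$ has norm $x_0$, so all constraints hold. $\square$

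Our main result, proved in Sections 3.2 and 3.3, is the following.

**Theorem 3.2.** For every $n\ge2$ and $0<\varepsilon<1$, the surface $S_n$ has an $\varepsilon$-relaxation with at most $b+O(\log(n+b))$ disjunctions and $O(n+b)$ variables and linear constraints.

The same bounds hold for the reverse constraint $0\le x_0\le\|x\|$, relaxed to $0\le(1-\varepsilon)x_0\le\|x\|$. It suffices to place $(x,r)$ in the relaxation of $S_n$ and require $0\le x_0\le r$.

### 3.1.1 MILP formulations

If $x_0\le K$, each disjunction in (3.1) can be written with one binary variable:
$$0\le t_w\le x_0,\qquad x_0-K(1-z_w)\le t_w\le Kz_w,\qquad z_w\in\{0,1\}.$$
The towers that we use for $n\le7$ also need one binary variable per disjunction [9]. Thus Theorem 3.2 gives a MILP for $S_n\cap\{x_0\le K\}$ with the same counts.

## 3.2 Covering a Quarter of the Sphere

In this section and the next, $n\ge8$ and $C\subset\mathbb S$ is an open cap of measure $\nu\le1/2$. The *uncovered set* of a scheme is the closed set
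$$U=\{x\in\mathbb S: g(z)x\notin C\text{ for all }z\}.$$

**Lemma 3.3.** There is a scheme with $v_1=\lceil\log_2(1/\nu)\rceil$ inputs and size $O(n+v_1)$ such that $\sigma(U)\le3/4$.

**Proof.** Let $m=n-2$, and let $L\ge12$ be the least integer with $(2/3)^{mL}\le\nu$. Then $nL=O(n+v_1)$. Choose independent uniformly random orthogonal matrices $O_1,\dots,O_L$. For $s=(s_1,\dots,s_L)\in(\{0,1\}^n)^L$, put
$$g_s=R_L(s_L)\cdots R_1(s_1),\qquad R_j(s_j)=O_j\operatorname{diag}\big((-1)^{s_{j,i}}\big)O_j^T.$$
We first show that the caps $g_s^{-1}C$ are spread evenly when $s$ takes all its values. We then select $2^{v_1}$ of them by hashing.

Let $\varphi$ be the indicator of $C$, and let $\psi(x)$ be the average of $\varphi(g_sx)$ over $s$. Then $\psi=P_1\cdots P_L\varphi$, where $P_j$ is the orthogonal projection of $L^2(\sigma)$ onto the functions invariant under the group $\{R_j(s_j)\}$.

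Each $P_j$ preserves $H_\ell$. Its expectation is symmetric and commutes with the orthogonal group, so it acts on $H_\ell$ as a scalar $\Lambda_\ell$. For fixed $f\in H_\ell$ this gives $\mathbb E\|P_jf\|^2=\mathbb E\langle f,P_jf\rangle=\Lambda_\ell\|f\|^2$. By independence,
$$\mathbb E\|\psi\|^2=\sum_{\ell\ge0}\Lambda_\ell^L\|\varphi_\ell\|^2,\tag{3.2}$$
where $\varphi_\ell$ is the component of $\varphi$ in $H_\ell$.

Taking traces shows that $d_\ell\Lambda_\ell$ is the dimension of the space of harmonics of degree $\ell$ that are even in every coordinate. This is zero for odd $\ell$. For $\ell=2p>0$ it equals
$$\binom{p+n-1}{p}-\binom{p+n-2}{p-1}=\binom{p+m}{p}.$$
Write $q_p=1+\frac m{2p}$. By (2.3),
$$\Lambda_{2p}\le\prod_{i=p+1}^{2p}\frac{i}{m+i}\le q_p^{-p},\qquad d_{2p}\le2(eq_p)^{2p}.$$

We split (3.2) into three parts.

- The term $\ell=0$ equals $\nu^2$.
- For $1\le p\le m$ we have $q_p\ge3/2$, so $d_{2p}\Lambda_{2p}^L\le2\big(e^2(2/3)^{10}\big)^p\le2\cdot7^{-p}$. Also $\|\varphi_\ell\|^2=\sum_k(\int_CY_k\,d\sigma)^2\le d_\ell\nu^2$ by Cauchy–Schwarz. These terms contribute at most $\nu^2/3$.
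- Since $q_p^p$ increases with $p$, for $p>m$ we have $\Lambda_{2p}^L\le(2/3)^{mL}\le\nu$. As $\sum_\ell\|\varphi_\ell\|^2=\nu$, these terms contribute at most $\nu^2$.

We can therefore fix the matrices $O_j$ so that $\|\psi\|^2\le3\nu^2$.

Now take $h:\{0,1\}^{v_1}\to\{0,1\}^{nL}$ from Theorem 2.4, and let $N(x)=\sum_z\varphi(g_{h(z)}x)$. For every $h$, the integral of $N$ is $\kappa:=2^{v_1}\nu\ge1$. Pairwise independence gives
$$\mathbb E_h\int N^2d\sigma\le\kappa+4^{v_1}\|\psi\|^2\le4\kappa^2.$$
Fix an $h$ with $\int N^2d\sigma\le4\kappa^2$. By Cauchy–Schwarz, $\sigma(N>0)\ge1/4$. The maps $g(z)=g_{h(z)}$ form the required scheme. $\square$

## 3.3 Covering the Rest

One more input that switches a random rotation would square the expected uncovered measure. Repeating this until the sphere is covered would add order $n\log n$ constraints, which is too many. Instead, we raise the uncovered measure to the power $n/4$ with only two layers.

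The tool is a Brascamp–Lieb inequality on the rotation group, from the work of Carlen, Lieb and Loss [5] and of Barthe, Cordero-Erausquin, Ledoux and Maurey [2]. We include their heat flow argument for the form we need.

**Lemma 3.4.** Let $u_1,\dots,u_M\in\mathbb S$ and $a>0$ satisfy $2a\sum_tu_tu_t^T\preceq I$. If $U\subseteq\mathbb S$ is closed and $O$ is uniform in $SO(n)$, then
$$\Pr[Ou_t\in U\text{ for all }t]\le\sigma(U)^{aM}.$$

**Proof.** Identify the tangent vector $OA$ at $O$ with the skew-symmetric matrix $A$, and give $SO(n)$ the bi-invariant Frobenius metric. The orthogonal projection onto the complement of $\{A:Au_t=0\}$ is
$$\pi_tA=(Au_t)u_t^T-u_t(Au_t)^T.$$
Since $\|\pi_tA\|^2=2\|Au_t\|^2$, the hypothesis gives
$$a\sum_t\|\pi_tA\|^2\le\|A\|^2.\tag{3.3}$$

Let $f$ be smooth and positive on $\mathbb S$, and let $F_t$ be the solution of the heat equation on $SO(n)$ with initial value $f(Ou_t)$. The heat flow commutes with right translations. So $F_t$ remains invariant under right multiplication by rotations that fix $u_t$, and $X_t=\nabla\log F_t$ satisfies $\pi_tX_t=X_t$.

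Put $G=\prod_tF_t^a$ and $Y=\nabla\log G=a\sum_tX_t$. Integrating by parts, the time derivative of $\int G$ is
$$\int G\cdot a\sum_t\big(\Delta\log F_t+\|X_t\|^2\big)=\int G\cdot\Big(a\sum_t\|X_t\|^2-\|Y\|^2\Big).$$
This is nonnegative, because Cauchy–Schwarz and (3.3) give
$$\|Y\|^2=a\sum_t\langle X_t,\pi_tY\rangle\le\Big(a\sum_t\|X_t\|^2\Big)^{1/2}\|Y\|.$$
As time tends to infinity, each $F_t$ converges uniformly to $\int f\,d\sigma$. Hence $\mathbb E\prod_tf(Ou_t)^a\le(\int f\,d\sigma)^{aM}$. Since $U$ is closed, we can choose $f\ge\mathbf 1_U$ with $\int f\,d\sigma$ arbitrarily close to $\sigma(U)$. $\square$

**Lemma 3.5.** Given a scheme with uncovered set $U$, there is a scheme with $2\lceil\log_2n\rceil$ more inputs, and size larger by $O(n)$, whose uncovered set has measure at most $\sigma(U)^{n/4}$.

**Proof.** Index the coordinates by $0,\dots,n-1$, written as binary vectors of length $l=\lceil\log_2n\rceil$. For $\alpha\in\{0,1\}^l$ let $Z(\alpha)=\operatorname{diag}\big((-1)^{\langle\alpha,i\rangle}\big)_i$. The $n$ parities $\langle\alpha,i\rangle$ take $O(n)$ gates in total, since each one with $i\neq0$ is an earlier parity plus one bit of $\alpha$. Averaging $Z(\alpha)BZ(\alpha)$ over $\alpha$ keeps the diagonal of a matrix $B$ and erases its other entries.

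Let $F$ be the discrete Hartley matrix,
$$F_{ij}=n^{-1/2}\big(\cos(2\pi ij/n)+\sin(2\pi ij/n)\big).$$
It is orthogonal and satisfies $F_{ij}^2\le2/n$. For $x\in\mathbb S$, consider the $M=4^l$ unit vectors $u_{\alpha\beta}=Z(\beta)FZ(\alpha)x$. They satisfy
$$\frac1M\sum_{\alpha,\beta}u_{\alpha\beta}u_{\alpha\beta}^T=\operatorname{diag}\Big(\sum_jF_{ij}^2x_j^2\Big)_i\preceq\frac2nI.$$
So Lemma 3.4 applies with $a=n/(4M)$.

Choose $O$ uniformly in $SO(n)$, and define the new scheme by
$$g'(z,\alpha,\beta)=g(z)\,O\,Z(\beta)FZ(\alpha).$$
It leaves $x$ uncovered exactly when every $Ou_{\alpha\beta}$ lies in $U$. This has probability at most $\sigma(U)^{n/4}$. Integrating over $x$ shows that some $O$ works. $\square$

**Proof of Theorem 3.2.** Suppose first that $n\ge8$. Let $C$ be the open cap of radius $(1-\frac1n)\theta$ around the first basis vector. By (2.2), its measure is $\nu\ge\mu(\theta)/e$. So Lemma 3.3 gives a scheme with at most $b+O(\log n)$ inputs and size $O(n+b)$.

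Apply Lemma 3.5 to it $r$ times, where $r$ is the least integer such that
$$(3/4)^{(n/4)^r}<n^{-(n-1)}\cdot\frac{2^{-b}}{\pi n}.$$
Since $n/4\ge n^{1/3}$, we have $r=O(\log(n+b)/\log n)$. These steps add $O(\log(n+b))$ inputs, and they increase the size by $O(nr)=O(n+b)$.

By (2.2), the final uncovered set has measure less than $\mu(\theta/n)$. Every $x\in\mathbb S$ is therefore within angle $\theta/n$ of a point $x'$ with $g(z)x'\in C$ for some $z$. As $g(z)$ is an isometry, $g(z)x$ is within angle $\theta$ of the first basis vector. That is, $(g(z)x)_1\ge1-\varepsilon$, and Theorems 3.1 and 2.3 finish this case.

For $n\le7$, use a tower of $n-1$ relaxations from [9]. With arcs of length $2\delta$, each of them determines a norm within a factor $(\cos\delta)^{\pm1}$. So (2.1) holds once $\cos^n\delta\ge1/(1+\varepsilon)$, which allows $\delta$ of order $\sqrt\varepsilon$. This takes $(n-1)\big(\frac12\log_2(1/\varepsilon)+O(1)\big)=b+O(1)$ disjunctions, and size proportional to that number. $\square$

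## 3.4 Optimality

**Theorem 3.6.** Let $X$ be an $\varepsilon$-relaxation of $S_n$ or of $S_n\cap\{x_0\le K\}$. If $X$ has a formulation with $v$ disjunctions, or a mixed integer convex formulation with $v$ integer variables, then
$$v\ge\max\{b+1,\ \log_2(n+1)\}.$$

**Proof.** After scaling, $X$ contains $\mathbb S\times\{1\}$. Split $\mathbb S$ into at most $2^v$ classes by Remark 2.2. The midpoint of two points in the same class has norm at least $\cos\theta$, so the two points are within angle $2\theta<\pi$. The closure $A$ of each class has the same property.

The sets $A$ and $-A$ are at angular distance at least $\pi-2\theta$. Their open neighborhoods of radius $\pi/2-\theta$ are thus disjoint, and each has measure at most $1/2$. By the isoperimetric inequality on the sphere, caps have the smallest neighborhoods among sets of a given measure, so $\sigma(A)\le\mu(\theta)$. Hence $2^v\mu(\theta)\ge1$, and (2.2) gives $v\ge b+1$.

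Moreover, no $A$ contains two antipodal points. By the Lusternik–Schnirelmann theorem, at least $n+1$ such closed sets are needed to cover $\mathbb S$. $\square$

The second bound shows that a term of order $\log n$ in Theorem 3.2 cannot be avoided when $b$ is bounded.

The size in Theorem 3.2 is also optimal up to a constant factor, even if the original variables are not counted. Indeed, finitely many polyhedra cover $\mathbb S$ in the slice $x_0=1$, so one of them has dimension $n$. It is bounded by (2.1), and any linear description of it, extended or not, has at least $n+1$ inequalities. These come in addition to the $b$ or more disjunctions.

## 3.5 Comparison with Tower Constructions

A tower is given by a rooted binary tree whose leaves are $x_1,\dots,x_n$. Each of the $n-1$ internal nodes $i$ has a variable $y_i\ge0$, which should equal the norm of the pair of variables at its children. The variable at the root is $x_0$.

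The angle of that pair ranges over an arc of length $\omega_i=2\pi$, $\pi$ or $\pi/2$, according as two, one or none of the children are leaves. The relaxation of [9] uses $v_i$ disjunctions to divide this arc, starting at a coordinate axis, into equal parts of length $2\delta_i=\omega_i/2^{v_i}$. It covers the surface over each part with a convex cone. We allow any tree and any depths $v_i$.

**Theorem 3.7.** Suppose that such a tower has $v=\sum_iv_i$ disjunctions and satisfies $\|x\|\ge(1-\varepsilon)x_0$, where $\varepsilon\le1/4$. Let $T=-\frac12\ln(1-2\rho)$, so that $T=\rho(1+O(\varepsilon))$. Then
$$v\ge\frac{n-1}2\log_2\frac{\pi^2}{T}-\frac12\log_2n.$$

**Proof.** If $\delta_i\ge\pi/4$ at some node, one of its cones contains the midpoint of a chord spanning a right angle. Use that midpoint, set all leaves outside the subtree of $i$ to zero, and satisfy the other norm constraints exactly. This gives $\|x\|^2=x_0^2/2$, contradicting $\rho<1/2$. So every $\delta_i<\pi/4$, and the coordinate axes are endpoints of parts at every node.

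Let $e_i$ be the supremum of $1-\|x^{(i)}\|^2$ over feasible points of the subtree of $i$ with $y_i=1$, where $x^{(i)}$ lists its leaves. Put $e_i=0$ at leaves.

Given a child $j$ of $i$, take the midpoint of the chord next to the axis of $j$. It assigns $\cos^2\delta_i$ to $j$ and $\cos\delta_i\sin\delta_i$ to the other child. Complete the subtree of $j$ with error arbitrarily close to $e_j$, and the other subtree exactly. By homogeneity,
$$e_i\ge\sin^2\delta_i+e_j\cos^4\delta_i\ge\sin^2\delta_i+e_j\cos2\delta_i.$$
Equivalently, $1-2e_i\le(1-2e_j)\cos2\delta_i$.

At the root $e_i\le\rho$, and $0<\cos2\delta_i\le\exp(-2\delta_i^2)$ at every node. Iterating the inequality, we find that $\sum\delta_i^2\le T$ along every path from the root to a leaf.

Let $n_i$ be the number of leaves below $i$. Summing over the $n$ paths gives $\sum_in_i\delta_i^2\le nT$. By the inequality of arithmetic and geometric means,
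$$\prod_in_i\delta_i^2\le\Big(\frac{nT}{n-1}\Big)^{n-1}\le eT^{n-1}.$$
Every binary tree satisfies $\prod_in_i\ge4^{n-1}/n$. This is trivial for a single leaf. If the root has subtrees with $n'$ and $n''$ leaves, induction bounds the product below by $4^{n-2}n/(n'n'')\ge4^{n-1}/n$.

It follows that $\prod_i\delta_i^2\le en(T/4)^{n-1}$. Finally, $\prod_i\omega_i=2^n(\pi/2)^{n-1}=2\pi^{n-1}$, so
$$4^v=\prod_i\frac{\omega_i^2}{4\delta_i^2}\ge\frac4{en}\Big(\frac{\pi^2}T\Big)^{n-1}\ge\frac1n\Big(\frac{\pi^2}T\Big)^{n-1}.\qquad\square$$

For example, at $\varepsilon=0.01$ and as $n\to\infty$, Theorem 3.2 uses about $2.83$ disjunctions per coordinate, while a tower needs at least $4.46$. We can also compare errors for a given number of variables.

**Corollary 3.8.** Let $\varepsilon^*(n,v)$ be the infimum of the errors of all relaxations in Theorem 3.6 with $v$ disjunctions or integer variables, and let $n\to\infty$.

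1. If $v/n\to R\in(0,\infty)$, then $\varepsilon^*(n,v)\to1-\sqrt{1-4^{-R}}$.
2. If $v/n\to\infty$ and $\log v=o(n)$, then $\varepsilon^*(n,v)=(\frac12+o(1))\,4^{-v/(n-1)}$. Every tower as above has error at least $(\pi^2-o(1))\,\varepsilon^*(n,v)$.

In both cases, a formulation with at most $v$ disjunctions and $O(v)$ variables and linear constraints has error $(1+o(1))\varepsilon^*(n,v)$.

**Proof.** Theorem 3.6 gives $\rho\ge4^{-v/(n-1)}$. Applying Theorem 3.2 with $b=v-c\log(n+v)$, for a large constant $c$, gives $\rho=(1+o(1))4^{-v/(n-1)}$ with at most $v$ disjunctions. Since $\varepsilon=1-\sqrt{1-\rho}$, the formulas for $\varepsilon^*$ and the last claim follow.

For a tower in the second case, we may assume $\varepsilon\le5\cdot4^{-v/(n-1)}$, because $5>\pi^2/2$. Then $\varepsilon\to0$ and $T=(2+o(1))\varepsilon$, while Theorem 3.7 gives $T\ge\pi^2n^{-1/(n-1)}4^{-v/(n-1)}$. $\square$

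# Chapter 4. Quadratic Constraints over a Ball

Let $q(x)=x^TQx$, where $Q$ is symmetric with eigenvalues $\lambda_1,\dots,\lambda_n\in[0,1]$. We fix $\tau\in(0,1)$, and constants in this chapter may depend on $\tau$. We seek a set $X$ with
$$\{(x,y):\|x\|\le1,\ y\le q(x)\}\subseteq X\subseteq\{(x,y):y\le q(x)+\tau\}.\tag{4.1}$$

For $Q=I$, interpolating each square on its own uniform grid takes about $\frac n2\log_2(n/\tau)$ binary variables, because the $n$ errors add up. The right quantity is
$$B=\frac12\sum_{\lambda_i>\tau}\log_2\frac{\lambda_i}\tau.$$
This expression, and the idea of grouping axes of similar length, come from the theory of coverings of ellipsoids [8].

**Theorem 4.1.** Every mixed integer convex formulation of a set satisfying (4.1) has at least $B$ integer variables. Some such set has a MILP formulation with $B+O(\sqrt n\log n)$ binary variables and $O(n)$ variables and constraints, for $n\ge2$.

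**Proof.** For the lower bound, work in the span of the eigenvectors with $\lambda_i>\tau$. Classify the points $(x,q(x))$ over its unit ball by Remark 2.2. Two points of one class satisfy
$$\tfrac14q(x-x')=\tfrac12\big(q(x)+q(x')\big)-q\big(\tfrac{x+x'}2\big)\le\tau.$$
So the image of each class under $Q^{1/2}$ has diameter at most $2\sqrt\tau$. By the isodiametric inequality, its closure has at most the volume of a ball of radius $\sqrt\tau$. These closures cover an ellipsoid with semiaxes $\sqrt{\lambda_i}$, so there are at least $2^B$ classes.

For the upper bound, put $\delta=n^{-1/2}$, $\tau'=\tau/(1+\delta)$ and $\gamma_j=\tau'(1+\delta)^j$. Let block $0$ contain the eigenvalues at most $\gamma_0$, and let block $j\ge1$ contain those in $(\gamma_{j-1},\gamma_j]$. All eigenvalues lie in blocks $0,\dots,J$ for some $J=O(\sqrt n)$. We discard empty blocks, and write $x^j$ for the component of $x$ in the eigenspace of block $j$.

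For each $j\ge1$, introduce $r_j\in[0,1]$ and $s_j\ge0$. Relax $r_j=\|Q^{1/2}x^j\|$ by Theorem 3.2, in the coordinates of the block, with $\rho_j=\tau'/\gamma_j$. A block of dimension one is padded with a zero coordinate.

Require also $s_j\le\phi(r_j)$, where $\phi$ is a piecewise linear interpolant of $r^2$ on $[0,1]$ with error at most $\delta\tau/(2J)$. The sawtooth formulation [3] does this with $O(\log n)$ binary variables, continuous variables and constraints. Finally, add
$$s_0\ge0,\qquad\sum_{j\ge0}\frac{s_j}{\gamma_j}\le1,\qquad y\le\sum_{j\ge0}s_j.$$

If $\|x\|\le1$ and $y\le q(x)$, then $s_j=q(x^j)$ and $r_j=\sqrt{s_j}$ are feasible, since $q(x^j)\le\gamma_j\|x^j\|^2$.

Conversely, a feasible point has $(1-\rho_j)r_j^2\le q(x^j)$, and hence
$$s_j\le q(x^j)+\tau'\frac{s_j}{\gamma_j}+\frac{\delta\tau}{2J}\qquad(j\ge1).$$
Also $s_0=\tau's_0/\gamma_0$. Summing gives $y\le q(x)+\tau'+\delta\tau/2\le q(x)+\tau$.

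It remains to count. An eigenvalue $\lambda$ in block $j\ge1$ has $1/\rho_j\le(1+\delta)^2\lambda/\tau$. So the values of $b$ for the blocks add up to at most $B+O(n\delta)$. Each block uses $O(\log n)$ further binary variables, for a total of $B+O(\sqrt n\log n)$. Since $B=O(n)$, the size is $O(n)$. $\square$

# Chapter 5. Conclusions and Future Work

Both optimal features of the planar folding construction persist in every dimension, up to a logarithmic number of extra disjunctions. A formulation of linear size can nearly match the best covering of the sphere, whereas the tower with equal angles loses a factor of at least $\pi^2-o(1)$ in error in the regime of Corollary 3.8.

The result has limitations. The matrices and the hash function are chosen by averaging, and we give no efficient way to certify a particular choice. The formulation has $O(n+b)$ rows and columns, but may have order $n(n+b)$ nonzero coefficients, compared with $O(n+b)$ for a tower. We have not optimized constants or run experiments, and we claim no gain for the four-dimensional cones of the optimal power flow problem.

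It would be interesting to find an explicit and sparse construction with the same guarantees. Our additive term also contains $\log\log(1/\varepsilon)$, which we expect can be removed. Finally, our circuit chooses each reflection, while the folds of [4, 9] choose it by the sign of a linear function. We do not know whether folds of that kind alone can approach the covering bound in high dimension.
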